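\documentclass[a4paper,11pt]{article}

\usepackage{fullpage,times,amsmath,amssymb,amsthm,enumerate}
\usepackage{algorithm,algpseudocode,tcolorbox}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\ba}{\mathbf{a}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tQ}{\mathrm{Query}}
\newcommand{\Null}{\textsc{Null}}
\newcommand{\Select}{\mathrm{Select}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{\bf Unanimously Acceptable Lotteries Cost About $\sqrt m$ Bits per Stakeholder in Large Populations with Few Near-Ties}
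\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An AI deployment that needs the consent of $n$ stakeholders can randomize over $m$ options, and each stakeholder accepts the lotteries whose expected utility reaches a private threshold. Known bounds place the cost of finding a unanimously acceptable lottery between one and about $m$ questions per stakeholder. We ask how many bits stakeholders must reveal when \emph{any} yes/no question is allowed. For $n\ge m^2$, we prove that every randomized algorithm needs $\Omega(n\sqrt m/\operatorname{polylog} n)$ answers. We match this bound on instances with few near-ties. For a feasible instance, this means that some unanimously acceptable lottery leaves at most $n/\sqrt m$ stakeholders within an inverse-polynomial distance of their thresholds. Our algorithm only asks whether a lottery beats a threshold by a given amount. It always returns an exactly unanimous lottery or certifies infeasibility, and on such instances it makes $\widetilde\OO(n\sqrt m+m^4)$ queries in expectation, with unrestricted computation. The lower bound already holds on these instances, so they cost $\widetilde\Theta(\sqrt m)$ bits per stakeholder once $n\ge m^{7/2}$. With many near-ties, our bounds leave the cost between about $\sqrt m$ and $m$.
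\end{abstract}

\section{Introduction}

The release of an AI system may require the consent of a safety team, a compliance office, domain experts, and the people it will affect. Often no single configuration satisfies all of them, although a randomized mixture of configurations does. Choo, Goldberg and Teh~\cite{CGT} formulated this as a query problem. There are $n$ stakeholders (agents) and $m$ alternatives, and each agent accepts the lotteries whose expected utility reaches a private threshold. An algorithm must find a lottery that every agent accepts, or certify that there is none.

The question behind their work is how much information this decision requires, especially when the population is much larger than the menu. In that regime their randomized algorithm asks $\OO(m\log n)$ accept/reject questions per agent, while their lower bound forces only a constant number. The two ends of this gap mean very different things. At the upper end, reaching consensus is about as expensive as learning everyone's preferences. At the lower end, it is about as cheap as holding one vote.

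Both bounds also concern a single kind of question. A developer could ask for ratings, comparisons, or arbitrary summaries of an agent's utilities. A lower bound on information has to cover all such questions, and an optimal procedure may need to use some of them.

We show that the cost lies halfway across the gap on a logarithmic scale. About $\sqrt m$ bits per agent are necessary, whatever is asked. About $\sqrt m$ simple questions per agent are sufficient in large populations, provided that only a small fraction of the agents are nearly indifferent.

\subsection{Our Results}

An agent's \emph{surplus} at a lottery is its expected utility minus its threshold. Section~\ref{sec:prelims} defines a number $M_\delta$ of near-ties. On a feasible instance, it is the smallest number of agents with surplus below $\delta$ at a unanimously acceptable lottery. An instance is \emph{$\delta$-regular} if $M_\delta\le n/\sqrt m$. The notation $\widetilde\OO$ and $\widetilde\Theta$ hides powers of $\log(nm/(\delta\eps))$, where $\eps$ is the precision of the utilities.

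\medskip\noindent
\textbf{An algorithm with $\sqrt m$ queries per agent.}
Using only questions of the form ``is your surplus at $\bx$ at least $c$?'', we solve the exact problem with $\widetilde\OO(n\sqrt m+m^4)+\OO(mM_\delta)$ queries in expectation (Theorem~\ref{thm:ub}). The algorithm is correct on every instance. Its bound does not depend on the width of the feasible region, which may be a single point.

\medskip\noindent
\textbf{A lower bound for arbitrary questions.}
For $n\ge m^2$, every bounded-error algorithm needs $\Omega(n\sqrt m/\operatorname{polylog}n)$ answers (Theorem~\ref{thm:lb}). This holds for finding a lottery on feasible $\frac1{3m}$-regular instances with three utility levels. It also holds for deciding feasibility on general instances. In particular, no form of question makes consensus as cheap as a polylogarithmic number of votes.

\medskip\noindent
\textbf{A tight bound for regular instances.}
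Together, these results give $\widetilde\Theta(n\sqrt m)$ on $\delta$-regular instances when $n\ge m^{7/2}$ and $\delta\le\frac1{3m}$ (Corollary~\ref{cor:tight}). Large populations whose thresholds carry some independent noise are regular with high probability (Proposition~\ref{prop:smooth}).

\medskip\noindent
\textbf{Limitations.}
We do not know whether the term $mM_\delta$ is necessary, so we do not determine the worst case over all instances. Our algorithm uses exponential computation and asks for more than plain acceptance. We have not optimized the logarithmic factors.

\subsection{Related Work}

\textbf{Acceptable lotteries and preference elicitation.}
The closest work is~\cite{CGT}, which introduced the model and proved an upper bound of $\widetilde\OO(nm+m^4)$ accept/reject queries. Teh and Goldberg study objectives for instances without a unanimous lottery~\cite{TG1,TG2}. They also show that a deterministic algorithm needs $\Omega(nm\log(1/\eps))$ queries to recover \emph{all} acceptance boundaries~\cite{TG2}. Counting bits under unrestricted elicitation is an established approach in voting~\cite{CS,MPSW}.

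\medskip\noindent
\textbf{Distributed linear programming.}
With arbitrary questions, our problem is linear feasibility in the blackboard model with one constraint per player. In our notation, the blackboard bounds of Vempala, Wang and Woodruff~\cite{VWW} are $\widetilde\OO(nm+m^4)$ and $\widetilde\Omega(n+m^2)$, and the latter is tight for linear \emph{equations}. Theorem~\ref{thm:lb} shows that inequalities cost polynomially more per player. Larger lower bounds are known in the coordinator model~\cite{VWW,GLPSWY}, but that model also charges for sending the questions. Interior point methods use $\widetilde\OO(\sqrt m)$ iterations per bit of accuracy~\cite{LS,GLPSWY}. This does not imply Theorem~\ref{thm:ub}, because an exact answer can require polynomially many bits of accuracy even on regular instances.

\medskip\noindent
\textbf{Techniques from earlier work.}
Our outer loop is Clarkson's~\cite{Clarkson} (see also~\cite{BG}), run with a barrier objective. Detecting large changes of slack by sketches, and checking them on dyadic time intervals, comes from fast interior point methods~\cite{BLSS,LV}. We also use random-sign sketches~\cite{AMS}, log-determinant design~\cite{KW}, and the determinant-doubling argument from linear bandits~\cite{APS}. The new step is to question agents about hypothetical runs of the algorithm and extrapolate to the real run. The lower bound draws on pointer chasing~\cite{NW}, the index problem~\cite{KNR}, secret sharing~\cite{Shamir}, and the simulation of circuits by linear constraints~\cite{DLR}. Its main difficulty is that a single halfspace must be a plausible link at every stage of a long chain.

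\section{Model and Preliminaries}\label{sec:prelims}

We follow the notation of~\cite{CGT}. Write $[z]:=\{1,\dots,z\}$, and let $\log$ have base two. The agents are $N=[n]$ and the alternatives are $S=\{s_1,\dots,s_m\}$, where $m\ge2$. The simplex of lotteries is $\Delta(S)$, with vertices $\be_1,\dots,\be_m$. Fix $\eps$ such that $1/\eps\ge2$ is an integer. Agent $i$ has unknown utilities $\mathbf u_i\in\{0,\eps,\dots,1\}^m$ and an unknown threshold $\tau_i\in\{\eps,\dots,1\}$. Put
\[
\ba_i:=\mathbf u_i-\tau_i\mathbf 1\in[-1,1]^m,\qquad \A_i:=\{\bx\in\Delta(S):\ip{\ba_i}{\bx}\ge0\}.
\]
Thus $\ip{\ba_i}{\bx}$ is the surplus of agent $i$ at $\bx$, and $\A_i$ is the set of lotteries that $i$ accepts.

\medskip\noindent
\textbf{Query model.}
A \emph{binary query} names one agent $i$ and any Boolean function of $(\mathbf u_i,\tau_i)$, and returns its value. A \emph{surplus query} $\tQ(i,\bx,c)$, for $\bx\in\Delta(S)$ and $c\in[-1,1]$, returns whether $\ip{\ba_i}{\bx}\ge c$. It asks whether the agent would accept $\bx$ at a utility cost of $c$. The case $c=0$ is the membership query of~\cite{CGT}. Queries may be adaptive, and we count only their number.

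\begin{tcolorbox}[title=\textbf{Problem (Unanimous Acceptability)}]
Using queries, output a lottery in $\bigcap_{i\in N}\A_i$, or output \Null{} if this intersection is empty.
\end{tcolorbox}

\noindent
\textbf{Near-ties.}
For $\delta\in(0,1]$, agent $i$ is \emph{$\delta$-tied} at $\bx$ if $|\ip{\ba_i}{\bx}|<\delta$. Define
\[
M_\delta:=\max_{N'}\ \min_{\bx\in\bigcap_{i\in N'}\A_i}\ \bigl|\{i\in N: i\text{ is $\delta$-tied at }\bx\}\bigr|,
\]
where $N'$ ranges over the sets of agents that have a commonly accepted lottery. On a feasible instance the maximum is attained at $N'=N$, which gives the description in the introduction. The instance is \emph{$\delta$-regular} if $M_\delta\le n/\sqrt m$.

\begin{example}
Fix a lottery $\mathbf p$ whose coordinates are positive multiples of $\eps$. Suppose that agent $j\in[m]$ demands $x_j\ge p_j$, and that all other agents have surplus at least $\delta$ at $\mathbf p$. Then $\mathbf p$ is the only unanimously acceptable lottery. Nevertheless $M_\delta=m$, so the instance is $\delta$-regular whenever $n\ge m^{3/2}$.
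\end{example}

Regularity also follows from randomness in the thresholds, whether or not the instance is feasible (Appendix~\ref{app:prelims}).

\begin{proposition}\label{prop:smooth}
Fix arbitrary utilities. Draw the thresholds independently, so that no threshold takes any one value with probability above $1/(4\sqrt m)$. Then let an adversary replace up to $n/(4\sqrt m)$ agents. If $n\ge Cm^{3/2}\log(m/\eps)$ for a large absolute constant $C$, the instance is $(\eps/4)$-regular with probability at least $1-2^{-m}$.
\end{proposition}

\section{An Algorithm for Learning Unanimously Acceptable Lotteries}\label{sec:ub}

The algorithm considers at most $m+1$ candidate lotteries and needs to know who rejects each of them. Asking everyone each time would cost about $nm$ queries. We choose the candidates so that a typical agent's surplus rarely changes much, and we detect those changes by extrapolation.

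Fix $\delta\in(0,1]$ and put $\Lambda:=\log(m/(\delta\eps))$. Let $T$ be the smallest power of two with $T\ge m$, and put $D:=1+\log T$ and $\theta:=1/(8D)$. Let $\eta$ and $\gamma$ be the largest powers of two with $\eta\le\delta/\sqrt m$ and $\gamma\le\eta/m^2$. A \emph{grid lottery} has coordinates in $\gamma\mathbb Z$. Fix a rule that rounds each lottery $\bx$ to a grid lottery $\by$ with $\|\bx-\by\|_1\le\eta/m$.

\medskip\noindent
\textbf{Measurements.}
Let $\bz\in\gamma\mathbb Z^m$ satisfy $\|\bz\|_1\le(m/\delta)^{\OO(1)}$. Its positive and negative parts are multiples of lotteries, and their inner products with $\ba_i$ lie in $\eps\gamma\mathbb Z$. Bisection with $\OO(\Lambda)$ surplus queries therefore finds $\ip{\ba_i}{\bz}$ exactly. We call this a \emph{measurement}. To \emph{read} an agent is to measure $\be_1,\dots,\be_m$.

\medskip\noindent
\textbf{Candidates.}
Read a multiset $R$ of $r=\Theta(m^3(\Lambda+\log n))$ independent uniformly random agents. Write $\E_R$ and $\E_N$ for averages over the vectors $\ba$ of the sample and of the population. On $K_0:=\bigcap_{i\in R}\A_i$, define the convex function
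\[
F(\bx):=-\E_R\ln(\ip{\ba}{\bx}+\eta).
\]
Let $\Select(K)$ be the lexicographically largest minimizer of $F$ on $K$. Put $\bx_t:=\Select(K_t)$, let $V_t$ be the set of agents who reject $\bx_t$, and put $K_{t+1}:=K_t\cap\bigcap_{i\in V_t}\A_i$. The sequence ends when $V_t$ or $K_{t+1}$ is empty. It is determined by the instance and $R$.

\begin{lemma}\label{lem:candidates}
There are at most $m+1$ candidates. Moreover, every $\bx\in K_t$ satisfies
\begin{equation}\label{eq:opt}
\E_R\left[\frac{\ip{\ba}{\bx}+\eta}{\ip{\ba}{\bx_t}+\eta}\right]\le1.
\end{equation}
\end{lemma}

\noindent
\textbf{Scales.}
A \emph{path} is any sequence $P=(\by_0,\dots,\by_T)$ of grid lotteries. The \emph{real path} $P^*$ consists of the rounded candidates, with the last one repeated as needed. A \emph{dyadic interval} has the form $[j2^\ell,(j+1)2^\ell]\subseteq[0,T]$ with integers $j,\ell\ge0$. There are $2T-1$ of them, of $D$ different lengths.

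Fix a path $P$ and an agent's vector $\ba$. Let $\operatorname{up}(w)$ be the smallest of $\eta,2\eta,4\eta,\dots$ that is at least $w$. We define \emph{scales} $\sigma_0,\dots,\sigma_T$ recursively, starting from $\sigma_0:=\operatorname{up}(\ip{\ba}{\by_0})$. For a dyadic interval $I=[u,v]$, put
\[
\bz_I:=(\by_v-\by_u)/\sigma_u.
\]
Call $I$ \emph{loud} if $|\ip{\ba}{\bz_I}|>\theta$, and \emph{quiet} otherwise. If a loud interval ends at $t$, reset $\sigma_t:=\operatorname{up}(\ip{\ba}{\by_t})$; otherwise keep $\sigma_t:=\sigma_{t-1}$. Since $1/\sigma_u$ is an integer, $\bz_I\in\gamma\mathbb Z^m$. The agent is \emph{close} at time $t$ if $\sigma_t\le2\eta$.

\begin{lemma}\label{lem:scales}
For all $t$ we have $\ip{\ba}{\by_t}\le\frac54\sigma_t$, and $\ip{\ba}{\by_t}>\frac14\sigma_t$ if $\sigma_t>\eta$. In particular, on the real path, an agent that is not close at time $t$ accepts $\bx_t$.
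\end{lemma}

It thus suffices to know every agent's scale and to consult the close agents. We measure how much the surplus moves, and how often the agent is close, by
\[
c_\ba(P):=\sum_{I\text{ dyadic}}\min\bigl\{1,\ip{\ba}{\bz_I}^2/\theta^2\bigr\},\qquad f_\ba(P):=|\{t:\sigma_t\le2\eta\}|.
\]

\begin{lemma}\label{lem:calm}
There is an absolute constant $C_1$ such that $\E_R\,c_\ba(P^*)\le C_1\Lambda D^3$.
\end{lemma}

\noindent
\textbf{Rehearsals.}
Call a path $P$ \emph{admissible} if $\E_R\,c_\ba(P)\le C_1\Lambda D^3$. Along an admissible path that is known in advance, a typical agent's behavior can be summarized with few measurements. The real path is not known in advance, because it depends on objections that have not yet been found. We therefore question the agents about a list $\D$ of hypothetical paths, which we call \emph{rehearsals}. We choose them so that most vectors $\bz_I$ of any admissible path are small linear combinations of rehearsed vectors.

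Put $\kappa:=\theta/(8\sqrt m)$ and define
\begin{gather*}
G_\ba(P):=\sum_{I\text{ quiet}}\bz_I\bz_I^\top,\qquad H_\ba(\D):=\kappa^2\mathrm{Id}+\sum_{P\in\D}G_\ba(P),\\
g_\ba(\D,P):=\log\det\bigl(H_\ba(\D)+G_\ba(P)\bigr)-\log\det H_\ba(\D).
\end{gather*}
Start with the empty list. While some admissible $P$ has $\E_R\,g_\ba(\D,P)>\sqrt m\,\Lambda$, append it to $\D$. This uses only the sample and costs no further queries.

\begin{lemma}\label{lem:design}
The process stops with $|\D|\le C_2\sqrt m$ for an absolute constant $C_2$. Moreover, $0\le g_\ba(\D,P)=\OO(m\Lambda)$ for every $\ba$, every list $\D$ and every path $P$.
\end{lemma}

The next lemma shows that $g_\ba$ bounds the number of times extrapolation is unavailable.

\begin{lemma}\label{lem:track}
Fix an agent with unknown vector $\ba$, a list $\D$ of at most $C_2\sqrt m$ paths, and a path $P^*$ that is revealed one point at a time. There is a randomized procedure $\mathrm{Track}$ that, with probability at least $1-1/(nm)$, finds each scale $\sigma_t$ of $P^*$ as soon as $\by_t$ is revealed and uses
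\[
\OO\Bigl(\log^2(nm)\sum_{P\in\D}\bigl(1+c_\ba(P)\bigr)+g_\ba(\D,P^*)+c_\ba(P^*)+1\Bigr)
\]
measurements in total.
\end{lemma}

Algorithm~\ref{alg:main} combines these steps. Appendix~\ref{app:ub} proves the lemmas and the following theorem.

\begin{algorithm}[ht]
\caption{Finding a unanimously acceptable lottery with surplus queries}\label{alg:main}
\begin{algorithmic}[1]
\Statex Jump to Line~\ref{line:all} if the number of queries ever reaches $nm\Lambda$.
\State Draw and read $R$. If $K_0=\varnothing$, \Return \Null.
\State Compute the rehearsals $\D$.
\For{$t=0,\dots,m$}
  \State $\bx_t\gets\Select(K_t)$, and round $\bx_t$ to $\by_t$.
  \State Use $\mathrm{Track}$ to find every agent's scale $\sigma_t$.
  \State $V_t\gets\{i: i\text{ is close at time $t$ and }\tQ(i,\bx_t,0)=\texttt{False}\}$.
  \If{$V_t=\varnothing$}
     \State Ask all agents about $\bx_t$. If all accept, \Return $\bx_t$; otherwise go to Line~\ref{line:all}.
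  \EndIf
  \State Read $V_t$ and form $K_{t+1}$. If $K_{t+1}=\varnothing$, \Return \Null.
\EndFor
\State Read all agents and solve the instance offline.\label{line:all}
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:ub}
For every $\delta\in(0,1]$, Algorithm~\ref{alg:main} always returns a unanimously acceptable lottery if one exists, and \Null{} otherwise. Its expected number of surplus queries is
\[
\OO\bigl((n\sqrt m+m^4)\,\Lambda^2\log^5(nm)+mM_\delta\bigr).
\]
\end{theorem}

\section{Lower Bounds on Query Complexity}\label{sec:lb}

We now show that richer questions cannot improve the term $n\sqrt m$ by more than logarithmic factors.

\begin{theorem}\label{thm:lb}
Let $m\ge2$ and $n\ge m^2$, and fix any precision $\eps$. Consider a randomized algorithm with arbitrary binary queries that does one of the following with probability at least $2/3$:
\begin{enumerate}[(i)]
\item it outputs a unanimously acceptable lottery on every feasible $\frac1{3m}$-regular instance; or
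\item it decides, on every instance, whether a unanimously acceptable lottery exists.
\end{enumerate}
Then it makes $\Omega(n\sqrt m/\log^{33}n)$ queries in expectation on some such instance.
\end{theorem}

\begin{proof}[Proof idea (informal)]
Regard the alternatives as switches. A typical agent watches about $\sqrt m$ random switches and demands that, if $q=\Theta(\log n)$ of them are on, one further switch be on as well. A few planted agents form a chain of about $\sqrt m$ stages, in which the switches forced at one stage trigger the planted agents of the next. An algorithm can poll everyone once per stage, or it can read everyone's list. Both approaches cost about $n\sqrt m$.

The work lies in excluding shortcuts. An algorithm that reads a $1/\operatorname{polylog}n$ fraction of the agents meets planted agents all along the chain, and might continue from all of them in parallel. We prevent this by connecting consecutive stages through secret sharing, so that a few planted agents reveal nothing about one another. We then consider the first stage that is discovered ahead of schedule. Up to that moment, almost all planted agents near this stage can be replaced by unplanted ones at a constant cost in probability. After the replacement, the discovery is very unlikely. The full proof is in Appendix~\ref{app:lb}.
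\end{proof}

For $\delta\le\frac1{3m}$, every $\frac1{3m}$-regular instance is $\delta$-regular. Theorems~\ref{thm:ub} and~\ref{thm:lb} therefore give the following.

\begin{corollary}\label{cor:tight}
Let $n\ge m^{7/2}$ and $\delta\le\frac1{3m}$. With arbitrary binary queries, the randomized query complexity of unanimous acceptability on $\delta$-regular instances is $\widetilde\Theta(n\sqrt m)$. It is attained by an always-correct algorithm that uses only surplus queries.
\end{corollary}

\section{Conclusion and Future Work}

In a large population with few near-ties, exact unanimity costs about $\sqrt m$ bits per stakeholder, the square root of what it costs to describe a stakeholder. Threshold questions about surplus achieve this, and no other question does substantially better. The main open problem is whether the term $mM_\delta$ can be removed. Our analysis stops applying when many surpluses pass through many different scales. It would also be useful to choose the rehearsals in polynomial time, and to tolerate noisy answers.

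\appendix

\section{Omitted Content from Section~\ref{sec:prelims}}\label{app:prelims}

We use two Chernoff bounds. If $X$ is a sum of independent $[0,1]$-valued variables, then
\begin{equation}\label{eq:chernoff}
\Pr[X>2\E X+w]\le e^{-w/3}\quad(w\ge0),\qquad \Pr[X<\E X/2]\le e^{-\E X/8}.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:smooth}]
The lotteries with coordinates in $\frac{\eps}{4m}\mathbb Z$ form a net of $\ell_1$-radius $\eps/4$ and size at most $(4m/\eps+1)^m$. An agent that is $(\eps/4)$-tied at $\bx$ is $(\eps/2)$-tied at the nearest net point. At a fixed net point, at most one value of $\tau_i$ makes agent $i$ $(\eps/2)$-tied, so the expected number of such agents is at most $n/(4\sqrt m)$. By~\eqref{eq:chernoff}, their number exceeds $3n/(4\sqrt m)$ with probability at most $e^{-n/(12\sqrt m)}$. Take a union bound over the net and add the replaced agents. Then no lottery has more than $n/\sqrt m$ agents that are $(\eps/4)$-tied.
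\end{proof}

\section{Omitted Proofs from Section~\ref{sec:ub}}\label{app:ub}

When the last candidate is repeated to fill the real path, we also repeat its set $K_t$.

\subsection{Proof of Lemma~\ref{lem:candidates}}

Inequality~\eqref{eq:opt} is the optimality condition $\ip{\nabla F(\bx_t)}{\bx-\bx_t}\ge0$.

If the instance is infeasible, put $Z:=K_0$. Otherwise let $\bx^\circ:=\Select(\bigcap_{i\in N}\A_i)$, and let $Z$ consist of the points of $K_0$ that have smaller $F$-value than $\bx^\circ$, or have equal value and are lexicographically larger. In both cases $Z$ is convex and disjoint from $\bigcap_{i\in N}\A_i$. By Helly's theorem in dimension $m-1$, there is a set $B$ of at most $m$ agents with $Z\cap\bigcap_{i\in B}\A_i=\varnothing$.

Every candidate with $V_t\ne\varnothing$ lies in $Z$. In the feasible case this is because $\bx^\circ\in K_t$ and $\bx_t\ne\bx^\circ$. Hence every nonempty $V_t$ meets $B$. The sets $V_t$ are disjoint, so at most $m$ of them are nonempty. \qed

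\subsection{Proof of Lemma~\ref{lem:scales}}

Let $t_0\le t$ be the time of the last reset, or $0$ if there is none. The interval $[t_0,t]$ is a concatenation of at most $2D$ dyadic intervals. Each of them is quiet and has scale $\sigma_t$ at its left endpoint. Hence $|\ip{\ba}{\by_t-\by_{t_0}}|\le2D\theta\sigma_t=\sigma_t/4$. By the definition of $\operatorname{up}$, the number $\ip{\ba}{\by_{t_0}}$ is at most $\sigma_t$, and it exceeds $\sigma_t/2$ if $\sigma_t>\eta$. This gives both bounds. If the agent is not close, then $\sigma_t\ge4\eta$, so $\ip{\ba}{\bx_t}>\eta-\eta/m>0$. \qed

\subsection{Proof of Lemma~\ref{lem:calm}}

For a sampled agent, put $w_t:=\ip{\ba}{\bx_t}+\eta\in[\eta,1+\eta]$. For a dyadic interval $I=[u,v]$, put $\rho_I:=w_v/w_u$. Since $\bx_v\in K_u$, inequality~\eqref{eq:opt} gives $\E_R\,\rho_I\le1$. Therefore
\[
F(\bx_v)-F(\bx_u)=\E_R[-\ln\rho_I]\ge\E_R[\rho_I-1-\ln\rho_I]\ge\tfrac18\,\E_R\min\{1,(\rho_I-1)^2\}.
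\]
Over the intervals of any one length, the left side telescopes to at most $\ln(1+1/\eta)=\OO(\Lambda)$.

Lemma~\ref{lem:scales} gives $w_u\le\frac54\sigma_u+\eta/m+\eta\le3\sigma_u$. Hence
\[
|\ip{\ba}{\bz_I}|\le\frac{|w_v-w_u|+2\eta/m}{\sigma_u}\le3|\rho_I-1|+\frac2m .
\]
So $I$ contributes at most $\theta^{-2}\bigl(18\min\{1,(\rho_I-1)^2\}+8/m^2\bigr)$ to $c_\ba(P^*)$. Summing over the $D$ lengths gives $\E_R\,c_\ba(P^*)=\OO(\theta^{-2}D\Lambda)=\OO(D^3\Lambda)$. \qed

\subsection{Proof of Lemma~\ref{lem:design}}

Since $\|\bz_I\|_2\le2/\eta$, we have $0\preceq G_\ba(P)\preceq(8T/\eta^2)\mathrm{Id}$. Also $H_\ba(\D)\succeq\kappa^2\mathrm{Id}$. Thus appending $j$ paths to any list raises $\log\det H_\ba$ by at most
\[
m\log\bigl(1+8Tj/(\eta\kappa)^2\bigr)=\OO(m(\Lambda+\log j)).
\]
The case $j=1$ bounds $g_\ba$. On the other hand, $j$ steps of the process raise $\E_R\log\det H_\ba$ by more than $j\sqrt m\,\Lambda$. Since $\Lambda\ge\log m$, this forces $j=\OO(\sqrt m)$. \qed

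\subsection{Proof of Lemma~\ref{lem:track}}

\paragraph{Sketches.}
Given vectors $\bz_1,\bz_2,\dots$, put $d_j:=\ip{\ba}{\bz_j}$. For a vector $\xi$ of independent random signs, $\ip{\xi}{d}=\ip{\ba}{\sum_j\xi_j\bz_j}$ costs one measurement. For any fixed $\lambda$, the product $\ip{\xi}{\lambda}\ip{\xi}{d}$ has mean $\ip{\lambda}{d}$ and variance at most $2\|\lambda\|_2^2\|d\|_2^2$. By Chebyshev's inequality and a median of means, $\OO(h\log(nm))$ such measurements estimate $\ip{\lambda}{d}$ within $\|\lambda\|_2\|d\|_2/\sqrt h$, with failure probability $(nm)^{-C}$ for any desired constant $C$. The measurements do not depend on $\lambda$.

Taking $\lambda=d$ and $h=9$ estimates $\|d\|_2^2$. We say that the list \emph{passes} if this estimate is at most $\theta^2/2$. Barring failure, passing implies $\|d\|_2^2\le\theta^2$, and not passing implies $\|d\|_2^2\ge\theta^2/4$. Every such test uses fresh signs.

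\paragraph{Step 1: Classifying the rehearsed intervals.}
Fix $P\in\D$ and measure its first point. List the dyadic intervals as $I_1,I_2,\dots$ by nondecreasing right endpoint. Suppose that $I_1,\dots,I_j$ have been classified as loud or quiet, and that the resets they cause are known. Compute provisional vectors $\bz_I$ for the remaining intervals by assuming that all of them are quiet. The provisional vector of $I_{j'}$ is correct if $I_{j+1},\dots,I_{j'-1}$ are quiet. By induction, if $I_{j+1},\dots,I_{j'}$ pass, then they are all quiet.

If the whole remaining list passes, we are done. Otherwise, binary search with $\OO(\log m)$ tests finds $j'\ge j$ such that $I_{j+1},\dots,I_{j'}$ pass and $I_{j+1},\dots,I_{j'+1}$ do not. (The empty list passes.) Measure $\bz_{I_{j'+1}}$. If the interval is loud, also measure the point at its right end to obtain the new scale. Then continue from $j'+1$.

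Every block classified in this way, except possibly the last, contributes at least $1/4$ to $c_\ba(P)$. So the number of blocks is $J_P\le1+4c_\ba(P)$. Within a block, the quiet intervals satisfy $\sum\ip{\ba}{\bz_I}^2\le2\theta^2$.

\paragraph{Step 2: Summarizing the rehearsals.}
Put $J:=\sum_{P\in\D}J_P$. Take one sketch, with $h=128J$, of the vectors of all quiet intervals of all paths in $\D$. Here $\|d\|_2^2\le2\theta^2J$. So for any fixed $\lambda$ with $\|\lambda\|_2\le1$, the error is at most $\theta/8$. Steps 1 and 2 use $\OO(J\log^2(nm))$ measurements.

\paragraph{Step 3: Following the real path.}
Keep a list of vectors, and let $H$ be the sum of their outer products. Initially the list contains $\kappa\be_1,\dots,\kappa\be_m$ and the vectors of Step 2, so $H=H_\ba(\D)$. Measure $\by_0$. When $\by_t$ arrives, the vector $\bz_I$ is known for every dyadic interval $I$ that ends at $t$. Treat each of them as follows.
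\begin{itemize}
\item If $\bz_I^\top H^{-1}\bz_I>1$, measure $\bz_I$. If $I$ is quiet, add $\bz_I$ to the list.
\item Otherwise $\bz_I$ is a combination of the list whose least-norm coefficient vector has norm at most $1$. Estimate $\ip{\ba}{\bz_I}$ from this combination. Ignore the vectors $\kappa\be_j$, at an error of at most $\kappa\sqrt m=\theta/8$. Use the sketch for the rehearsed vectors, and the exact values for those added later. The total error is at most $\theta/4$. If the estimate has absolute value at most $\theta/2$, then $I$ is quiet. If not, measure $\bz_I$.
\end{itemize}
If one of these intervals is loud, measure $\by_t$. This determines $\sigma_t$.

Each addition multiplies $\det H$ by $1+\bz_I^\top H^{-1}\bz_I>2$, and always $H\preceq H_\ba(\D)+G_\ba(P^*)$. So there are at most $g_\ba(\D,P^*)$ additions. Every other measured interval has $|\ip{\ba}{\bz_I}|\ge\theta/4$, so there are at most $16c_\ba(P^*)$ of them. This proves the bound on measurements.

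In an execution without errors, the list and all coefficient vectors are determined by $\ba$, $\D$ and $P^*$. In particular, they do not depend on the signs of Step 2. There are $m^{\OO(1)}$ estimates in total, so a union bound gives the stated probability. \qed

\subsection{Proof of Theorem~\ref{thm:ub}}

We first transfer averages between the sample and the population.

\begin{lemma}\label{lem:sample}
If the constant in $r$ is large enough, the following hold with probability at least $1-1/m$.
\begin{enumerate}[(a)]
\item At every lottery, the fraction of $R$ that is $\delta$-tied is at most twice the fraction of $N$ that is $\delta$-tied, plus $1/\sqrt m$.
\item Every lottery in $K_0$ is rejected by at most $n/m^2$ agents.
\item For every path $P$ and every list $\D$ of at most $C_2\sqrt m$ paths,
\begin{gather*}
\E_N c_\ba(P)\le2\E_R\,c_\ba(P)+1,\qquad \E_N f_\ba(P)\le2\E_R f_\ba(P)+1,\\
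\E_N g_\ba(\D,P)\le2\E_R\,g_\ba(\D,P)+\sqrt m\,\Lambda .
\end{gather*}
\end{enumerate}
\end{lemma}

\begin{proof}
As $\bx$ varies, the $3n$ affine functions $\ip{\ba_i}{\bx}$ and $\ip{\ba_i}{\bx}\pm\delta$ have $(3n)^{\OO(m)}$ sign patterns. For one pattern, (a) fails with probability at most $e^{-r/(3\sqrt m)}$ by~\eqref{eq:chernoff}, and (b) fails with probability at most $e^{-r/m^2}$. A union bound proves both.

For a fixed function $\varphi$ with values in $[0,B]$, inequality~\eqref{eq:chernoff} shows that $\E_N\varphi>2\E_R\varphi+A$ has probability at most $e^{-rA/(8B)}$. There are $2^{\OO(m^2\Lambda)}$ paths, and $B/A=\OO(m)$ for $c$ and $f$. There are $2^{\OO(m^{5/2}\Lambda)}$ pairs $(\D,P)$, and $B/A=\OO(\sqrt m)$ for $g$ by Lemma~\ref{lem:design}. A union bound proves (c).
\end{proof}

We begin with \textbf{correctness}. Before Line~\ref{line:all}, the algorithm returns a lottery only after all agents accept it, and returns \Null{} only when agents that it has read have no common lottery. Line~\ref{line:all} is correct as well.

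We turn to the \textbf{query complexity}. Every execution makes $\OO(nm\Lambda)$ queries, and reaching the cap increases the cost by at most a constant factor. With probability at least $1-2/m$, the conclusions of Lemma~\ref{lem:sample} hold and $\mathrm{Track}$ succeeds on the real path for all agents. The complementary event contributes $\OO(n\Lambda)$ to the expectation, so assume that this event holds. By Lemma~\ref{lem:scales} the algorithm then finds the true sets $V_t$, and by Lemma~\ref{lem:candidates} it finishes within the loop unless it reaches the cap.

\emph{Reading.} By (b), the algorithm reads at most $r+n/m$ agents. This costs $\OO(m^4\Lambda(\Lambda+\log n)+n\Lambda)$ queries.

\emph{Tracking.} The paths in $\D$ are admissible, and so is $P^*$ by Lemma~\ref{lem:calm}. The stopping rule for $\D$ therefore gives $\E_R\,g_\ba(\D,P^*)\le\sqrt m\,\Lambda$. By (c) and Lemmas~\ref{lem:design} and~\ref{lem:track}, the average agent needs $\OO(\sqrt m\,\Lambda D^3\log^2(nm))$ measurements. Each costs $\OO(\Lambda)$ queries.

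\emph{Close agents.} Fix $t$. By the definition of $M_\delta$, some $\bx\in K_t$ has at most $M_\delta$ agents that are $\delta$-tied. By (a), they make up at most a $2M_\delta/n+1/\sqrt m$ fraction of $R$. Every other sampled agent accepts $\bx$ with surplus at least $\delta$. If such an agent is close at time $t$, Lemma~\ref{lem:scales} gives $\ip{\ba}{\bx_t}+\eta\le4\eta$, so its ratio in~\eqref{eq:opt} is at least $\delta/(4\eta)\ge\sqrt m/4$. All the ratios are positive, so these agents make up at most a $4/\sqrt m$ fraction of $R$. Hence
\[
\E_R f_\ba(P^*)\le(T+1)\bigl(2M_\delta/n+5/\sqrt m\bigr).
\]
By (c), close agents receive $\OO(mM_\delta+n\sqrt m)$ queries in total.

The final vote costs $n$ queries. Adding the four contributions proves the theorem. \qed

\section{Omitted Proofs from Section~\ref{sec:lb}}\label{app:lb}

This appendix does not use the notation of Section~\ref{sec:ub}. Put
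\[
q:=\lceil\log n\rceil+2,\qquad G:=5q^2,\qquad W:=4G.
\]
Until Section~\ref{app:finish}, assume that $\sqrt m\ge C_0W^{15}$ for a large absolute constant $C_0$. Let $U$ be the largest power of two with $U\le m/(4qW)$, and put $k:=\lfloor\sqrt U\rfloor-1$. Let $K$ be the smallest power of two with $K\ge20qW(k+1)$, and put $d:=U/K$. Let $n'$ be the largest multiple of $U$ with $n'\le n/(2W)$. These choices give
\begin{equation}\label{eq:params}
k\ge\frac{\sqrt m}{6W},\qquad d\ge\frac{\sqrt m}{W^3},\qquad n'\ge\frac n{4W},\qquad \frac{n'}U\ge2k .
\end{equation}

\subsection{The hard distribution}

\paragraph{Shares and keys.}
Let $\F$ be the field with $U$ elements. Identify the \emph{stages} $1,\dots,k$ with distinct elements of $\F$, and fix distinct nonzero $\omega_1,\dots,\omega_4\in\F$. A \emph{slot} is a pair $\sigma=(g,j)\in[G]\times[4]$, so there are $W$ slots.

Fix $G+qW$ distinct points of $\F$. For $y\in\F^G$, take the polynomial of degree less than $G$ that has values $y$ at the first $G$ points. Let $\Gamma(y)$ list its values at the other points, arranged as one vector in $\F^q$ for each slot. By interpolation,
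\begin{equation}\label{eq:share}
\text{for uniform $y$, any $G$ coordinates of $(y,\Gamma(y))$ are independent and uniform.}
\end{equation}
When field elements are written as bit strings in a fixed basis, $\Gamma$ is linear over $\mathrm{GF}(2)$. So it has a circuit with $\OO(q^7)$ gates of fan-in two.

Draw independent uniform \emph{shares} $y_{t,g}\in\F$ for $t\in[k]$ and $g\in[G]$. Define \emph{keys} $z_{t,\sigma}\in\F^q$ for $t\in[k+1]$ by
\[
z_{1,\sigma}:=0,\qquad (z_{t+1,\sigma})_\sigma:=\Gamma(y_{t,1},\dots,y_{t,G}).
\]

\paragraph{Alternatives.}
There is a \emph{pointer cell} $(\sigma,y)$ and a \emph{key cell} $(\sigma,e,y)$ for each slot $\sigma$, each $e\in[q]$ and each $y\in\F$. Each stage has its own copy of the circuit, and each wire of each copy has two \emph{wire cells}, one per bit value. There are at most $3m/4$ cells. The remaining alternatives are \emph{base alternatives}.

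Every agent will impose an inequality $\ip{\mathbf v}{\bx}\ge0$ with $\mathbf v\in\{-1,0,1\}^m$. We realize it with utilities $\lambda(\mathbf 1+\mathbf v)$ and threshold $\lambda$, where $\lambda:=\eps\lfloor1/(2\eps)\rfloor\in[1/3,1/2]$. The base alternatives will be forced to have a common probability $b$, and a term $jb$ in an inequality stands for the sum of the first $j$ of them. A cell $c$ is \emph{on} if $x_c\ge b$. The \emph{rule} ``$c_1,\dots,c_j$ imply $c$'' is the inequality
\[
x_{c_1}+\dots+x_{c_j}\le(j-1)b+x_c .
\]
It forces $c$ to be on if $c_1,\dots,c_j$ are on. For a lottery with values in $\{0,b\}$, it says nothing more.

\paragraph{Fixed agents.}
We add one agent for each of the following inequalities. None of them depends on the shares.
\begin{enumerate}[(F1)]
\item Cyclic inequalities make the base alternatives equal, and $x_c\le b$ for every cell $c$.
\item For each $\sigma$ and $e$, we have $\sum_y x_{(\sigma,e,y)}\le(k+1)b$ and $x_{(\sigma,e,0)}\ge b$.
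\item For each $t,g,y$, the four pointer cells $((g,j),\,t+y\omega_j)$ imply each wire cell that spells $y$ in input $g$ of circuit $t$.
\item For each gate and each pair of input bits, the two input cells imply the cell of the result.
\item For each $t,\sigma,e,y$, the wire cells that spell $y$ in output $(\sigma,e)$ of circuit $t$ imply the key cell $(\sigma,e,y)$.
\end{enumerate}
There are at most $\OO(m)+2kqWU\le m^{3/2}/2$ fixed agents.

\paragraph{Pool agents.}
Each slot $\sigma$ has a pool of $n'$ agents, indexed by a \emph{label} $y\in\F$ and a \emph{copy number} in $[n'/U]$. Fix a bijection between $\F$ and $[d]\times[K]$. A pool agent holds a private \emph{table} $f:[q]\times[d]\to[K]$ and imposes
\begin{equation}\label{eq:pool}
\sum_{e\in[q]}\sum_{\rho\in[d]}x_{(\sigma,e,(\rho,f(e,\rho)))}\le(q-1)b+x_{(\sigma,y)} .
\end{equation}
We say that it \emph{watches} the key cells on the left. All remaining agents are \emph{padding agents}, with $\mathbf v=\mathbf 1$.

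A table \emph{matches} $z\in\F^q$ if $f(e,\rho_e)=c_e$ for all $e$, where $z_e=(\rho_e,c_e)$. Let $\mu$ be the uniform distribution on tables, and let $\mu_z$ be uniform on the tables that match $z$. For uniform $z$ we have $\E_z\mu_z=\mu$.

For each stage $t$ and slot $\sigma=(g,j)$, one agent in pool $\sigma$ is the \emph{needle} $(t,\sigma)$. Its label is $t+y_{t,g}\omega_j$. In each pool, the copy numbers of the $k$ needles form an independent uniformly random sequence of distinct values. Let $\Theta$ denote all shares and copy numbers. Given $\Theta$, the tables are drawn independently as follows.
\begin{itemize}
\item A pool agent that is not a needle is a \emph{decoy}, and its table has law $\mu$.
\item The table of needle $(t,\sigma)$ matches $z_{t,\sigma}$. Each of its other entries $f(e,\rho)$ is independent and uniform among the values $c$ such that $(\rho,c)\ne(z_{t',\sigma})_e$ for all $t'\in[k+1]\setminus\{t\}$.
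\end{itemize}
We call the requirement for one needle and one pair $(t',e)$ an \emph{exclusion}. Without its exclusions, needle $(t,\sigma)$ has law $\mu_{z_{t,\sigma}}$.

The \emph{planted cells} are the pointer cells of the needles, the cells $(\sigma,e,(z_{t,\sigma})_e)$ for $t\in[k+1]$, and the wire cells of the values that each circuit $t$ computes from the shares of stage $t$. Let $\bx^*$ be uniform on the planted cells and the base alternatives.

\begin{lemma}\label{lem:valid}
In every unanimously acceptable lottery, $b>0$ and all planted cells are on. With probability at least $0.99$, the lottery $\bx^*$ is unanimously acceptable and the instance is $\frac1{3m}$-regular.
\end{lemma}

\begin{proof}
By (F1), $b>0$. By (F2), the key cells of stage $1$ are on. If the key cells of stage $t$ are on, then~\eqref{eq:pool} turns on the pointer cells of its needles. Rules (F3)--(F5) then turn on the planted wire cells of circuit $t$ and the key cells of stage $t+1$. The first claim follows by induction.

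The lottery $\bx^*$ satisfies (F1), (F2), (F4) and (F5). It also satisfies every needle, because a needle watches exactly $q$ planted cells and its pointer cell is planted.

A rule in (F3) can fail only if $y\ne y_{t,g}$ and its four pointer cells are planted. The line $\omega\mapsto t+y\omega$ then agrees with each line $\omega\mapsto t'+y_{t',g}\omega$ in at most one point, so the four cells come from four distinct stages. For fixed $t,g,y$, this has probability at most $k^4/U^4$. The total is at most $Gk^5/U^3\le G/k$.

Each slot has at most $q(k+1)$ planted key cells. A decoy watches any given $q-1$ cells with probability at most $K^{-(q-1)}$. So the probability that some decoy watches at least $q-1$ planted cells is at most $n(q(k+1)/K)^{q-1}\le n\,20^{-(q-1)}$.

These two probabilities sum to less than $0.01$. Outside them, every decoy and padding agent has surplus at least $b/3\ge\frac1{3m}$ at $\bx^*$. The fixed agents and needles number at most $m^{3/2}\le n/\sqrt m$.
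\end{proof}

Fix any slot $\sigma_0$ and write $z^*:=z_{k+1,\sigma_0}$. The next two subsections prove the following statement.

\begin{proposition}\label{prop:key}
Let $Q:=\lfloor c_0n\sqrt m/W^{15}\rfloor$ for a small absolute constant $c_0>0$. Suppose that a deterministic algorithm makes at most $Q$ binary queries and outputs a list of at most $(k+1)^q$ vectors. Then its list contains $z^*$ with probability at most $0.1$.
\end{proposition}

Put $\beta:=1/(32W^4)$, $p:=\lfloor\beta n'\rfloor$ and $\zeta:=1+1/(6W)$. By~\eqref{eq:params}, $Q\le kp$.

\subsection{Most agents reveal little about most keys}

A \emph{history} $H$ is a node of the algorithm's decision tree. Let $\pi(H)$ be its probability when all pool agents are decoys. Histories with $\pi(H)=0$ never occur below, and we ignore them. For a pool agent $i$, let $B_i(H)$ be the set of tables consistent with its answers. If the tables are independent with laws $\nu_i$, then
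\begin{equation}\label{eq:product}
\Pr[H]=\pi(H)\prod_i\frac{\nu_i(B_i(H))}{\mu(B_i(H))}.
\end{equation}
For uniform $z\in\F^q$, define
\[
L_{i,z}(H):=\frac{\mu_z(B_i(H))}{\mu(B_i(H))},\qquad
X_i(H):=\E_z\Bigl[L_{i,z}(H)\cdot\mathbf 1\{L_{i,z}>\zeta\text{ at some prefix of }H\}\Bigr].
\]
Here $H$ counts as a prefix of itself. Since $\E_zL_{i,z}(H)=1$, we have $0\le X_i\le1$. Both quantities change only when agent $i$ is queried.

\begin{lemma}\label{lem:info}
The probability that $\sum_iX_i$ ever exceeds $\beta n'-1$ is at most $0.05$.
\end{lemma}

\begin{proof}
Fix a history and write $B=B_i(H)$. Draw $f$ uniformly from $B$ and $\rho$ uniformly from $[d]^q$. Then $z=((\rho_e,f(e,\rho_e)))_e$ has density $L_{i,z}(H)$ with respect to the uniform distribution. Its relative entropy from that distribution is $\E_\rho[q\log K-\operatorname{Ent}((f(e,\rho_e))_e)]$, where $\operatorname{Ent}$ is Shannon entropy. The $d$ simultaneous cyclic shifts of $\rho$ partition the entries of the table. By subadditivity, the relative entropy is thus at most $(qd\log K-\operatorname{Ent}(f))/d=\log(1/\mu(B))/d$. Pinsker's inequality gives
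\begin{equation}\label{eq:pinsker}
\E_z(L_{i,z}(H)-1)_+\le\sqrt{\log(1/\mu(B_i(H)))/d}.
\end{equation}

Now condition on $\Theta$ and the needles' tables, and let $i$ be a decoy. Given the history, its table is uniform on $B_i(H)$. Hence each $L_{i,z}$ is a martingale and $X_i$ is a submartingale. Let $Q_i$ be the number of queries to $i$. Each answer has entropy at most one bit, so at the final history $\E\log(1/\mu(B_i))\le\E Q_i$.

Let $L$ be the final value of $L_{i,z}$, and let $\mathcal E$ be the event that $L_{i,z}$ ever exceeds $\zeta$. Optional stopping gives $\E[L\mathbf 1_{\mathcal E}]\ge\zeta\Pr[\mathcal E]$. Therefore
\[
\E(L-1)_+\ge\E[(L-1)\mathbf 1_{\mathcal E}]\ge\frac{\E[L\mathbf 1_{\mathcal E}]}{6W+1}.
\]
Average over $z$, and apply~\eqref{eq:pinsker} and Jensen's inequality. At the final history this gives $\E X_i\le7W\sqrt{\E Q_i/d}$. By Cauchy--Schwarz, the sum over decoys has expectation at most $7W\sqrt{nQ/d}$.

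The needles contribute at most $kW\le\beta n'/2-1$ to the sum. By Doob's maximal inequality and~\eqref{eq:params}, the required probability is at most
\[
\frac{14W\sqrt{nQ/d}}{\beta n'}=\OO\bigl(W^6\sqrt{Q/(nd)}\bigr)=\OO(\sqrt{c_0}).\qedhere
\]
\end{proof}

The sum $\sum_iX_i$ is a function of the history, and one query changes it by at most one. We modify the algorithm to stop with an empty list as soon as the sum exceeds $\beta n'-1$. This lowers its success probability by at most $0.05$, and from now on
\begin{equation}\label{eq:budget}
\sum_iX_i(H)\le\beta n'\quad\text{at every history }H.
\end{equation}

\subsection{Proof of Proposition~\ref{prop:key}}

The \emph{team} $(t,g)$ consists of the four needles $(t,(g,j))$. For a needle $v$, write $L_v$ for $L_{i,z}$ at its position $i$ and key $z$. \emph{Phase $t$} consists of queries $(t-1)p+1,\dots,tp$. A team of stage $t$ becomes
\begin{itemize}
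\item \emph{exposed} if one of its needles has $L_v>\zeta$ at some time up to $(t-1)p$;
\item \emph{hit} if it is not exposed and one of its needles is queried in phase $t$.
\end{itemize}
Until one of these happens, the team is \emph{dormant}. Up to time $tp$, every needle in a dormant team of stage $t$ has $L_v\le\zeta$. A stage \emph{collapses} when $q$ of its teams are exposed or $q$ of its teams are hit. These notions depend only on $\Theta$ and the history, and one query changes the status of at most one team.

For a stage $t$ and a set $F$ of teams from stages $t-1,t,t+1$, define a modified experiment $\Pr_{t,F}$. It draws $\Theta$ as before and changes the tables as follows. The needles of these three stages that lie outside $F$ have law $\mu$. The needles in $F$ lose all their exclusions. The needles of all other stages lose the exclusions that refer to the keys of stages $t$ and $t+1$. (There are no teams in stages $0$ and $k+1$.)

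\begin{lemma}\label{lem:mute}
Fix $\Theta$ and a history $H$ at which every needle of stages $t-1,t,t+1$ outside $F$ has $L_v\le\zeta$. Then $\Pr[H\mid\Theta]\le3\Pr_{t,F}[H\mid\Theta]$.
\end{lemma}

\begin{proof}
Dropping an exclusion adds at most one allowed value to a table entry that has at least $K/2$ of them. So the old law is pointwise at most $1+2/K$ times the new law. We drop at most $3W\cdot kq+kW\cdot2q=5qWk$ exclusions, for a total factor of at most $e^{1/2}$. By~\eqref{eq:product}, replacing at most $3W$ of the resulting needles by decoys costs a further factor of at most $\zeta^{3W}\le e^{1/2}$.
\end{proof}

In each case below, once $\Theta$ and $F$ are fixed, the event is a disjoint union of histories to which Lemma~\ref{lem:mute} applies. We also use the fact that one stage has at most $W^j$ sets of at most $j$ teams.

\paragraph{Case 1: The first collapse is at stage $t$, by exposure.}
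Then $t\ge2$, and the collapse occurs by time $(t-1)p$. Let $F_-,F_0,F_+$ be the non-dormant teams of stages $t-1,t,t+1$ at that moment, and let $F$ be their union. We have $|F_-|<2q$, $|F_0|=q$ and $|F_+|<q$, so there are at most $W^{4q}$ choices of $F$. By Lemma~\ref{lem:mute}, each choice has probability at most
\[
3\Pr\nolimits_{t,F}[\text{all teams in $F_0$ are exposed}].
\]

Let $\Theta'$ consist of the shares of all stages other than $t-1$ and $t$, the shares of $F_-$, the keys of $F_+$, and the copy numbers of all stages other than $t$. In the modified experiment, $\Theta'$ determines the position and law of every remaining needle outside $F_0$.

Apply~\eqref{eq:share} to stages $t-1$ and $t$. Each application involves at most $2q$ shares and $4q^2$ key coordinates, and $2q+4q^2\le G$. Hence, given $\Theta'$, the shares and keys of $F_0$ are independent and uniform. The copy numbers in $F_0$ are independent, and each is uniform on at least half of its range. So the teams of $F_0$ are independent, and each of their needles occupies any given agent with probability at most $2/n'$.

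Let $H$ range over the histories at time $(t-1)p$, including those that stop earlier. By~\eqref{eq:product}, the conditional probability that all teams in $F_0$ are exposed equals
\[
\sum_H\Pr\nolimits_{t,F\setminus F_0}[H\mid\Theta']\prod_{\mathcal T\in F_0}\E\Bigl[\mathbf 1\{\mathcal T\text{ is exposed at }H\}\prod_{v\in\mathcal T}L_v(H)\ \Big|\ \Theta'\Bigr].
\]
In one factor, take a union bound over the four needles that can cause the exposure. Averaging over the keys of the other three replaces their ratios by $1$. So the factor is at most $4\cdot\frac2{n'}\sum_iX_i(H)\le8\beta$, by~\eqref{eq:budget}. This case therefore has probability at most $3(8\beta W^4)^q=3\cdot4^{-q}$.

\paragraph{Case 2: The first collapse is at stage $t$, by hits.}
Let $F_0$ be the $q$ hit teams. Let $F$ consist of $F_0$, all teams of stage $t-1$, and the exposed teams of stages $t$ and $t+1$. There are at most $W^{3q}$ choices, and Lemma~\ref{lem:mute} applies at the collapse.

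Let $H_0$ be the prefix of $H$ at time $(t-1)p$. Every needle $v$ in $F_0$ has $L_v(H_0)\le\zeta$. On histories of positive probability, this gives $L_v(H)\le\zeta L_v(H)/L_v(H_0)$. By~\eqref{eq:product}, at a further factor of $\zeta^{4q}\le2$, we may pass to the following experiment. Each needle of $F_0$ is a decoy until time $(t-1)p$. Its table is then redrawn from $\mu_z$ conditioned on its answers so far, where $z$ is its key. (If no such table exists, it keeps its table.)

Condition on the shares of all stages other than $t$, the shares of the exposed teams of stage $t$, the keys of the exposed teams of stage $t+1$, and all copy numbers outside $F_0$. As in Case 1, the positions of the teams in $F_0$ are then independent, and each agent belongs to a given team with probability at most $2/n'$.

A team's position has no effect on the history until it is first queried in phase $t$. Until then, the past only tells us that the team avoids the at most $p$ agents already queried in this phase. A query concerns one pool, and hence at most one team of $F_0$. So it is the first query of the phase to such a team with conditional probability at most $(2/n')/(1-2p/n')\le4/n'$. All $q$ teams are reached with probability at most $\binom pq(4/n')^q\le(4\beta)^q$. This case therefore has probability at most $6(4\beta W^3)^q\le3\cdot4^{-q}$.

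\paragraph{Case 3: No stage collapses, and the list contains $z^*$.}
The algorithm stops by time $kp$. Let $F$ consist of all teams of stage $k-1$ and the fewer than $2q$ non-dormant teams of stage $k$. Apply Lemma~\ref{lem:mute} with $t=k$ at the final history. Under $\Pr_{k,F}$, the history depends on the shares of stage $k$ only through those of $F$. By~\eqref{eq:share}, $z^*$ is then uniform and independent of the history. This case therefore has probability at most $3W^{2q}((k+1)/U)^q\le3\cdot4^{-q}$.

\medskip
Summing over the stages and cases, and adding the loss from Lemma~\ref{lem:info}, the success probability is at most $0.05+3(2k+1)4^{-q}\le0.1$. \qed

\subsection{Proof of Theorem~\ref{thm:lb}}\label{app:finish}

Suppose first that $\sqrt m\ge C_0W^{15}$. Since $W=\Theta(\log^2n)$, we have $Q=\Theta(n\sqrt m/\log^{30}n)$.

For (i), suppose that the algorithm makes at most $Q/10$ queries in expectation on every feasible $\frac1{3m}$-regular instance. By Lemma~\ref{lem:valid} and Markov's inequality, on the hard distribution it finds a unanimously acceptable lottery within $Q$ queries with probability at least $0.99(2/3-1/10)>1/2$. In such a lottery, (F2) allows at most $k+1$ of the cells $(\sigma_0,e,\cdot)$ to be on for each $e$. By Lemma~\ref{lem:valid}, the cell of $z^*_e$ is among them. This gives a list of at most $(k+1)^q$ vectors that contains $z^*$. Fixing the algorithm's coins contradicts Proposition~\ref{prop:key}.

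For (ii), suppose that the algorithm makes at most $Q'$ queries in expectation on every instance. Take an output wire of circuit $k$, let $c$ be its cell for bit $1$, and simulate the instance in which one padding agent instead imposes $x_c\le0$. On the event of Lemma~\ref{lem:valid}, this instance is feasible exactly when the wire carries $0$. The key $z^*$ has at most $q^2$ bits. Taking a majority of $\OO(\log q)$ runs for each bit, and applying Markov's inequality, finds $z^*$ with probability above $1/2$ within $\OO(Q'q^2\log q)$ queries. Proposition~\ref{prop:key} gives $Q'=\Omega(n\sqrt m/\log^{33}n)$.

Finally, suppose that $\sqrt m<C_0W^{15}$. Then it suffices to prove a bound of $\Omega(n)$. Let all agents be padding agents except one, chosen uniformly at random. For (i), this agent accepts only $\be_1$ or only $\be_2$, with equal probability. For (ii), it rejects every lottery or is another padding agent, with equal probability. An algorithm with at most $n/400$ expected queries exceeds $n/20$ queries with probability at most $1/20$. Within its first $n/20$ queries, it reaches the special agent with probability at most $1/20$. So it succeeds with probability at most $1/2+1/10<2/3$. \qed

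\end{document}
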